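\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Pen}{\mathrm{Pen}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defn}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{algo}[prop]{Algorithm}

\begin{document}

\title{An Exponential Lower Bound for an Exact Penalty Method in Constrained $\ell_0$-Sparse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent\textbf{Abstract.}
Kanzow and Wei{\ss} treat $\ell_0$-regularized problems by penalizing a complementarity reformulation, and they prove exactness for minima and stationary points. We show that their results cannot be sharpened to a polynomial bound on the number of penalty updates in terms of the problem dimensions and the Lipschitz and error bound constants. For each $n\ge3$, we construct a problem in $\RR^n$ with a linear objective and $2n-1$ linear inequalities, for which both constants equal one and the exactness theorems apply to all penalty parameters $\alpha\ge6$. We run their spectral gradient scheme with the quadratic auxiliary function, warm starts and the usual interpolating line search, beginning with $\alpha=4$ at the minimizer of the linear objective. It doubles $\alpha$ at least $2^{n-2}$ times before complementarity holds exactly. Each of these subproblems ends at a strict local minimum, and the behavior persists under small perturbations. The linear inequalities have coefficients of exponential bit length, but the example also has a description of polynomial length by cubic constraints. We prove a matching bound $2^{O(n)}$ for well-conditioned linear problems with $O(n)$ inequalities whose subproblems are solved to local optimality. We also show that the two constants alone yield a threshold for excluding infeasible strict local minima if and only if the auxiliary function is affine near zero.

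\medskip
\noindent\textbf{Keywords.} Sparse optimization; exact penalty function; local minima; spectral projected gradient method; worst-case complexity

\medskip
\noindent\textbf{Mathematics Subject Classification.} 65K05, 90C26, 90C33, 90C60
\par}

\section{Introduction}

This paper is concerned with the worst-case behavior of a penalty method for the problem
\begin{equation}\label{SPO}\tag{SPO}
 \min_x\ f(x)+\rho\norm{x}_0 \st x\in X.
\end{equation}
Here $f\colon\RR^n\to\RR$ is continuously differentiable, $X\subseteq\RR^n$ is nonempty, closed and convex, $\rho>0$, and $\norm{x}_0$ counts the nonzero entries of $x$. Building on the complementarity formulation from \cite{Feng} and on their earlier work \cite{KW23}, Kanzow and Wei{\ss} \cite{KW} replace \eqref{SPO} by
\begin{equation}\label{Pen}\tag{Pen($\alpha$)}
 \min_{x,y}\ P_\alpha(x,y):=f(x)+\sum_{i=1}^n p(y_i)+\alpha|x|^Ty \st x\in X,\ y\ge0,
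\end{equation}
where $p$ is a convex auxiliary function. They increase $\alpha$ until the computed point satisfies $x\circ y=0$, in practice up to a tolerance.

Their theory, which also covers nonconvex constraints, has three parts. Under an error bound, a local minimum of \eqref{SPO} gives a local minimum of \eqref{Pen} for large $\alpha$. Under a constraint qualification called SP-GMFCQ and for large $\alpha$, all stationary points of \eqref{Pen} near a stationary point of the reformulation are complementary. Finally, the residual $|x|\circ y$ tends to zero along stationary points as $\alpha\to\infty$; see \cite[Theorems 3.3, 3.7 and 3.8]{KW}. It is natural to hope for a quantitative version in which, on a well-conditioned problem, a few updates of $\alpha$ suffice.

Several results point in this direction. For quadratic $p$, elimination of $y$ gives the minimax concave penalty \cite{Zhang}. For least squares problems without constraints, this penalty creates no new local minima once $\alpha$ exceeds a threshold given by the curvature of $f$ \cite{SBA}. Related relaxations cover other data terms and box constraints \cite{ECS1,ECS2}. For the capped $\ell_1$-penalty on a box, the Lipschitz constant of $f$ plays a similar role \cite{BC}. For general complementarity constraints, a penalty method that computes exact second-order points terminates finitely under feasibility and linear independence assumptions on its accumulation points \cite{ATW}; see also \cite{HR,RW}.

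It is also known that exact penalty functions can have infeasible local minima \cite{SS}. Kalmoun \cite{Kal} recently constructed such minima for the gap penalty in bilevel programming. In his setting, they disappear above a threshold determined by a global error bound and by Lipschitz and monotonicity constants. We are not aware of an earlier lower bound on the number of penalty updates for \eqref{Pen}.

Our main result, Theorem~\ref{thm:main}, is such a bound. It concerns the spectral gradient scheme of \cite{KW} with quadratic $p$, warm starts, an interpolating line search and $\alpha_k=4\cdot2^k$. On a problem with linear $f$ and $2n-1$ linear inequalities, this scheme, started at the minimizer of $f$, needs at least $2^{n-2}$ updates to reach exact complementarity. In the example, $f$ has no curvature, the Lipschitz and error bound constants equal one, and SP-GMFCQ holds everywhere. The penalty is even globally exact for the very first parameter.

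The example is in the spirit of the Klee--Minty cube \cite{KM}. To describe exponentially many vertices by few inequalities, we use the reflection technique of Ben-Tal and Nemirovski \cite{BN} and Kaibel and Pashkovich \cite{KP}, which was applied to points on a parabola in \cite{BFMP}. As in the lower bound for interior point methods in \cite{ABGJ}, the coefficients have exponential bit length. Our contribution is a placement of the vertices that turns each of them into a strict local minimum for one penalty parameter and makes the line search lead from each to the next.

Section~\ref{sec:back} fixes the assumptions and the algorithm. Section~\ref{sec:upper} gives upper bounds, which show that exponential growth is the correct order for well-conditioned linear problems with $O(n)$ inequalities, provided that the subproblems are solved to local optimality. The example is constructed and analyzed in Section~\ref{sec:lower}. Section~\ref{sec:mod} examines what can be gained by changing the update rule, the function $p$ or the inner solver. Section~\ref{sec:final} concludes.

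Notation: As in \cite{KW}, we write $I_0(x):=\{i: x_i=0\}$, $x\circ y$ for the componentwise product, $e_i$ for the unit vectors and $e$ for the all-ones vector of suitable dimension. Absolute values, maxima and positive parts $(\cdot)_+$ of vectors are taken componentwise. The Euclidean norm is $\norm{\cdot}$, the projection onto $\Omega$ is $\Pi_\Omega$, and $N_X$ is the normal cone of convex analysis.

\section{Mathematical Background}\label{sec:back}

\subsection{The Penalized Problem}

We call $p\colon\RR\to\RR$ \emph{admissible} if it satisfies (P.1)--(P.3) from \cite{KW}. That is, $p$ is convex and continuously differentiable, has a unique minimizer $\bar s>0$, and satisfies $p(0)-p(\bar s)=\rho$. Except in Lemmas~\ref{lem:strict} and~\ref{lem:small} and in Section~\ref{sec:p}, we use the quadratic choice
\begin{equation}\label{Q}\tag{Q}
 \rho=\tfrac12,\qquad p(y_i)=\tfrac12(y_i-1)^2 .
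\end{equation}
For this $\rho$, both quadratic functions in \cite[Example 2.8]{KW} agree with \eqref{Q} up to a constant.

Since $X$ is convex, a feasible pair $(x,y)$ is stationary for \eqref{Pen} in the sense of \cite[Definition 3.2]{KW} if and only if $y$ minimizes $P_\alpha(x,\cdot)$ on $\RR^n_{\ge0}$ and
\begin{equation}\label{eq:VI}
 \nabla f(x)^T(\xi-x)+\alpha y^T(|\xi|-|x|)\ge0\qquad\forall\xi\in X .
\end{equation}
Under \eqref{Q}, the first condition means $y=(e-\alpha|x|)_+$. We call a stationary point or a local minimum \emph{spurious} if $x\circ y\ne0$, that is, if it is infeasible for the complementarity reformulation.

All strict local minima in this paper come from the following criterion.

\begin{lem}\label{lem:strict}
Let $p$ be admissible, $f$ linear and $X$ a polytope. Suppose that $\bar x$ is the unique minimizer of $P_\alpha(\cdot,\bar y)$ on $X$ and that $\bar y$ is the unique minimizer of $P_\alpha(\bar x,\cdot)$ on $\RR^n_{\ge0}$. Then $(\bar x,\bar y)$ is a strict local minimum of \eqref{Pen}.
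\end{lem}

\begin{proof}
With $\bar P:=P_\alpha(\bar x,\bar y)$, we have
\[
 P_\alpha(x,y)-\bar P=\big[P_\alpha(x,\bar y)-\bar P\big]+\big[P_\alpha(\bar x,y)-\bar P\big]+\alpha(|x|-|\bar x|)^T(y-\bar y).
\]
The function $P_\alpha(\cdot,\bar y)$ is convex and piecewise linear, so the first bracket is at least $\gamma\norm{x-\bar x}$ for some $\gamma>0$. The second bracket is positive for $y\neq\bar y$. The last term is at least $-\alpha\norm{x-\bar x}\norm{y-\bar y}$. Hence the sum is positive at every other feasible point with $\norm{y-\bar y}<\gamma/\alpha$.
\end{proof}

\subsection{A Uniform Error Bound}

In our setting, SP-GMFCQ \cite[Definition 3.4]{KW} holds at $x\in X$ if no nonzero element of $N_X(x)$ is supported on $I_0(x)$. For linear $f$ and a polytope $X$, a point $x\in X$ is stationary for \eqref{SPO} exactly if it minimizes $f$ on $\{\xi\in X:\xi_i=0\ \forall i\in I_0(x)\}$.

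The error bound in \cite{KW} is local. To measure conditioning, we use a uniform version.

\begin{defn}\label{def:reg}
Problem \eqref{SPO} is \emph{$\kappa$-regular} if $\kappa=L\mu$ with constants $L,\mu\ge1$ such that
\begin{enumerate}[label=(\roman*)]
 \item $\norm{\nabla f(x)}_\infty\le L$ for all $x\in X$;
 \item for all $x\in X$ and all $I\subseteq\{i:|x_i|\le\frac12\}$, there is $\xi\in X$ with $\xi_i=0$ for $i\in I$ and $\norm{\xi-x}_1\le\mu\sum_{i\in I}|x_i|$.
\end{enumerate}
\end{defn}

\subsection{The Penalty Method}

In \cite[Section 4.1]{KW}, the subproblem \eqref{Pen} is solved by minimizing
\[
 F(x,s,y):=f(x)+\tfrac12\norm{y-e}^2+\alpha s^Ty
\]
on $\Omega:=\{(x,s,y):x\in X,\ |x|\le s,\ y\ge0\}$. The inner loop below is \cite[Algorithm 4.2]{KW}, and the doubling rule is the one used there for portfolio optimization. Two details are left open in \cite{KW}, and we fix them in the customary way. Each call starts from the previous result, and backtracking uses safeguarded quadratic interpolation, cf.\ \cite{BMR}.

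\begin{algo}[Pen-SPG]\label{alg}
Choose $\beta\in(0,\frac12)$, $0<\sigma_{\min}\le1\le\sigma_{\max}$, an integer $M\ge1$, $\alpha_0>0$ and $(x,y)\in X\times\RR^n_{\ge0}$. For $k=0,1,\dots$, \emph{call $k$} sets $\alpha=\alpha_k:=2^k\alpha_0$ and repeats the following steps.
\begin{enumerate}
 \item Put $w=(x,|x|,y)$. In the first iteration of the call, let $\sigma=1$. Afterwards, let $\sigma$ be the projection of
 \[
  (w-w^-)^T\big(\nabla F(w)-\nabla F(w^-)\big)/\norm{w-w^-}^2
 \]
 onto $[\sigma_{\min},\sigma_{\max}]$, where $w^-$ is the previous iterate.
 \item Put $d=\Pi_\Omega(w-\nabla F(w)/\sigma)-w$. If $d=0$, end the call.
 \item Let $F^{\rm ref}$ be the largest value of $F$ among the last (at most) $M$ iterates of this call, including $w$. Beginning with $\tau=1$, test
 \begin{equation}\label{eq:armijo}
  F(w+\tau d)\le F^{\rm ref}+\beta\tau\nabla F(w)^Td .
 \end{equation}
 After a failure, form the parabola that interpolates $F(w)$, $\nabla F(w)^Td$ and $F(w+\tau d)$. Replace $\tau$ by its minimizer if this lies in $[0.1\tau,0.5\tau]$, and by any number in this interval otherwise. Then repeat the test.
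 \item Replace $(x,y)$ by the corresponding components of $w+\tau d$.
\end{enumerate}
If the call ends with $x\circ y=0$, stop. Otherwise, pass to call $k+1$; this counts as one \emph{penalty update}.
\end{algo}

We record the form of the projection $(\hat x,\hat s,\hat y):=w+d$ for linear $f$. Minimizing the distance first with respect to $s$ and $y$ gives
\begin{equation}\label{eq:proj}
 \hat s=\max\{|\hat x|,\,|x|-\alpha y/\sigma\},\qquad \hat y=\big(y-(y-e+\alpha|x|)/\sigma\big)_+ ,
\end{equation}
and $\hat x$ is the minimizer on $X$ of the strongly convex function
\begin{equation}\label{eq:G}
 G(\xi):=f(\xi)+\frac\sigma2\norm{\xi-x}^2+\frac1{2\sigma}\big\|\big(\sigma(|\xi|-|x|)+\alpha y\big)_+\big\|^2 .
\end{equation}
If $x$ and $\xi$ have positive entries, then
\begin{equation}\label{eq:gradG}
 \nabla G(\xi)=\nabla f+\sigma(\xi-x)+\big(\sigma(\xi-x)+\alpha y\big)_+ .
\end{equation}
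Moreover, $\norm{\nabla^2F}\le1+\alpha$, so that always
\begin{equation}\label{eq:sigma}
 \sigma_{\min}\le\sigma\le1+\alpha .
\end{equation}

\section{Upper Bounds for the Penalty Method}\label{sec:upper}

We begin with what the error bound does guarantee. The first lemma gives a rate for the residual from \cite[Theorem 3.8]{KW} at exact stationary points. It also shows that every spurious point has a component in which $x$ and $y$ are both small.

\begin{lem}\label{lem:small}
Let $p$ be admissible, let \eqref{SPO} be $\kappa$-regular, and let $(x,y)$ be a spurious stationary point of \eqref{Pen} with $\alpha\ge2|p'(0)|$. Then $|x|^Ty\le n\kappa|p'(0)|/\alpha^2$, and there is an index $i$ with
\[
 0<|x_i|\le|p'(0)|/\alpha,\qquad 0<y_i\le\kappa/\alpha .
\]
\end{lem}

\begin{proof}
Let $I:=\{i:y_i>0\}$. For $i\in I$, optimality of $y$ and convexity of $p$ give $\alpha|x_i|=-p'(y_i)\le|p'(0)|$, and hence $|x_i|\le\frac12$. Choose $\xi$ for this set $I$ as in Definition~\ref{def:reg}. Then $y^T|\xi|=0$, and \eqref{eq:VI} yields
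\[
 \alpha\sum_{i\in I}y_i|x_i|\le\nabla f(x)^T(\xi-x)\le\kappa\sum_{i\in I}|x_i| .
\]
This proves the first claim. The left-hand side is positive, so $\alpha y_i>\kappa$ cannot hold for all $i\in I$ with $x_i\ne0$. This proves the second.
\end{proof}

Spurious stationary points alone do not tell us much. Already for $f(x)=-x$ on $X=[-1,1]$, the saddle point $(x,y)=(\alpha^{-1}-\alpha^{-2},\alpha^{-1})$ is spurious for every $\alpha>1$. We therefore concentrate on local minima.

\begin{thm}\label{thm:upper}
Assume \eqref{Q}. Let $f$ be linear, let $X$ be a polytope given by $m$ inequalities, and let \eqref{SPO} be $\kappa$-regular. Put $V:=n\binom{m+n}{n}$.
\begin{enumerate}[label=(\alph*)]
 \item The parameters $\alpha\ge2\kappa$ for which \eqref{Pen} has a spurious local minimum are covered by $V$ half-open intervals of length $2\kappa$.
 \item A penalty method with $\alpha_k=2^k\alpha_0$ and $\alpha_0\ge1$ that computes a local minimum of each subproblem performs at most $\lceil\log_2(2\kappa)\rceil+V$ updates.
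 \item If $\alpha_0$ is drawn uniformly from $[8,16]$, the expected number of updates of such a method is at most $\lceil\log_2(\kappa V)\rceil+1$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $(x,y)$ be a spurious local minimum and take $i$ from Lemma~\ref{lem:small}. Intersect $X$ with a closed orthant containing $x$, and let $\mathcal F$ be the face of this polytope that has $x$ in its relative interior. For a direction $h$ parallel to $\mathcal F$, the function $(\tau,\theta)\mapsto P_\alpha(x+\tau h,y+\theta e_i)$ is quadratic near the origin and has an unconstrained local minimum there. Its Hessian is
\[
 \begin{pmatrix}0&\pm\alpha h_i\\ \pm\alpha h_i&1\end{pmatrix},
\]
so $h_i=0$. Thus $x_i$ equals the $i$-th entry of a vertex of $\mathcal F$. Each such vertex is determined by $n$ of the $m+n$ constraint and coordinate hyperplanes. Consequently, $a:=1/|x_i|$ belongs to a set of at most $V$ numbers that does not depend on $\alpha$.

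Now $0<y_i=1-\alpha/a\le\kappa/\alpha\le\frac12$. This gives $\alpha<a\le2\alpha$ and $a-\alpha\le\kappa a/\alpha\le2\kappa$, that is, $\alpha\in[a-2\kappa,a)$.

(b) At most $\lceil\log_2(2\kappa)\rceil$ of the $\alpha_k$ are smaller than $2\kappa$. The others are at least $2\kappa$ apart, so each interval from (a) contains at most one of them.

(c) For $k\ge k_0:=\lceil\log_2(\kappa V)\rceil$, we have $\alpha_k\ge2\kappa$. The probability that $\alpha_k$ lies in one of the intervals is at most $2\kappa V/2^{k+3}$. The sum of these numbers over $k\ge k_0$ is less than one.
\end{proof}

For $m=O(n)$ and bounded $\kappa$, the bound in (b) is $2^{O(n)}$. Its proof allows a different vertex to obstruct the method for each value of $\alpha_k$. The next section shows that this can happen.

\section{An Exponential Lower Bound}\label{sec:lower}

\subsection{Problem Formulation}

Fix $n\ge3$, and put $q:=n-2$ and $N:=2^q$. For $k\ge0$ and $1\le j\le q$, define
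\[
 \alpha_k:=2^{k+2},\qquad t_k:=\frac1{1+\alpha_k},\qquad z_k:=t_kt_{k+1},\qquad R_j:=2^{2^j+3}.
\]
We need a polytope with few facets that has a vertex above each of the points $(t_k,z_k)$, $k<N$. For $(z,u)\in\RR\times\RR^q$ and $0\le j\le q$, introduce the linear forms
\[
 b:=4(z+e^Tu),\qquad a_j:=\frac b4-\sum_{i=1}^ju_i,\qquad c_j:=4b+\sum_{i=1}^jR_iu_i ,
\]
and note that $a_q=z$. Let $Y$ consist of all $v=(t,z,u)\in\RR^n$ that satisfy the $2n-1$ inequalities
\begin{gather}
 0\le u_j\le a_{j-1}-c_{j-1}/R_j\qquad(j=1,\dots,q),\label{eq:Y1}\\
 z+3b+2c_q\le1,\qquad -1\le t\le z+2b .\label{eq:Y2}
\end{gather}
The pairs \eqref{eq:Y1} are, in suitable coordinates, reflection relations as in \cite{KP}.

\begin{lem}\label{lem:Y}
There are vectors $u^k\ge0$ with $\norm{u^k}_1\le\alpha_kz_k/4\le t_k/8$ such that $Y$ is the convex hull of
\begin{itemize}
 \item the points $v^k:=(t_k,z_k,u^k)$, $0\le k<N$, and the origin;
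 \item the $N+1$ points obtained from these by changing the first entry to $-1$.
\end{itemize}
Exactly $n$ of the defining inequalities are active at $v^k$.
\end{lem}

\begin{proof}
Use $(b,u)$ as coordinates in place of $(z,u)$. Then $a_j$ and $c_j$ depend only on $b,u_1,\dots,u_j$. Let $K_j\subset\RR^{1+j}$ be the cone defined by $b\ge0$ and the first $j$ pairs in \eqref{eq:Y1}. The first pair reads $0\le u_1\le b/8$, so $b\ge0$ is redundant for $j\ge1$. We claim that $K_j$ is generated by $2^j$ vectors with
\[
 (a_j,b,c_j)=(1/\alpha_k,\,1,\,\alpha_k),\qquad 0\le k<2^j .
\]
This is clear for $j=0$. Assume it for $j-1$, take $k<2^{j-1}$, and put $k':=2^j-1-k>k$. Then $\alpha_k\alpha_{k'}=R_j$. At the $k$-th generator of $K_{j-1}$, the upper bound for $u_j$ is therefore $1/\alpha_k-1/\alpha_{k'}>0$. This bound is linear, so $K_j$ is generated by extending each old generator with its smallest and its largest feasible $u_j$. The first choice preserves $(a,b,c)$. The second gives $a_j=1/\alpha_{k'}$ and $c_j=\alpha_k+(\alpha_{k'}-\alpha_k)=\alpha_{k'}$. This proves the claim.

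At the $k$-th generator of $K_q$, we have
\[
 z+3b+2c_q=\frac{(1+\alpha_k)(1+2\alpha_k)}{\alpha_k}=\frac1{\alpha_kz_k}.
\]
The first inequality in \eqref{eq:Y2} thus cuts $K_q$ down to the convex hull of the origin and the generators multiplied by $\alpha_kz_k$. At these points, $z=z_k$ and $b=\alpha_kz_k\le t_k/2$. Hence $z+2b=t_k$ and $e^Tu\le b/4$. Adding the bounds on $t$ gives the stated description of $Y$. At $v^k$, exactly one inequality from each pair in \eqref{eq:Y1} and two inequalities from \eqref{eq:Y2} are active.
\end{proof}

The next lemma identifies linear functions for which $v^k$ is a sharp minimizer.

\begin{lem}\label{lem:sharp}
Let $0\le k<N$ and $\theta\in[t_k,\frac54t_k]$, or let $k=0$ and $\theta=1$. Then
\[
 (z-z_k)-\theta(t-t_k)\ge\frac{t_k^2}{40}\norm{v-v^k}_1\qquad\forall v=(t,z,u)\in Y .
\]
\end{lem}

\begin{proof}
Put $\ell_j:=z_j-\theta t_j$ for all $j\ge0$. From $t_j-t_{j+1}=\alpha_jt_jt_{j+1}$ and $t_j-t_{j+2}=3\alpha_jt_jt_{j+2}$, we obtain
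\[
 \ell_j-\ell_{j+1}=(3t_{j+2}-\theta)(t_j-t_{j+1}).
\]
For $j<k$, we have $3t_{j+2}\ge3t_{k+1}>\frac32t_k$. For $j\ge k$, we have $3t_{j+2}\le3t_{k+2}\le\frac{15}{17}t_k$ because $\alpha_k\ge4$. Thus $\ell_j$ decreases up to $j=k$ and increases afterwards. Furthermore, $t_k-t_{k+1}\ge\frac49t_k$ and, if $k\ge1$, $t_{k-1}-t_k\ge\frac45t_k$. It follows that
\[
 \ell_j-\ell_k\ge\min\Big\{\frac2{17}\cdot\frac49,\ \frac14\cdot\frac45\Big\}t_k^2\ge\frac{t_k^2}{20}\qquad\forall j\ne k .
\]
Letting $j\to\infty$ gives the same gap at the origin. The gap is even larger at the points with $t=-1$, where $z-\theta t>0$. All points listed in Lemma~\ref{lem:Y} are within $\ell_1$-distance $2$ of $v^k$, so the assertion holds for them. It extends to $Y$ by convexity.
\end{proof}

With $\eta:=2^{-N-4}=1/(8\alpha_{N-1})$, our instance of \eqref{SPO} is
\begin{equation}\label{eq:inst}
 f(x):=x_2-x_1,\qquad X:=\{(t,\,1+z,\,e+\eta u):(t,z,u)\in Y\},\qquad\rho=\tfrac12 .
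\end{equation}
We use $(t,z,u)$ as coordinates on $X$. Let $x^k$ correspond to $v^k$, let $x^*:=(0,1,\dots,1)$ correspond to the origin, and put
\[
 y^k:=(e-\alpha_kx^k)_+=t_ke_1 .
\]
All entries of $x\in X$ except the first are at least one. The only question of sparsity is therefore whether $x_1$ vanishes.

Parts (a) and (b) of the following result say that the exactness statements of \cite{KW} hold for \eqref{eq:inst} with threshold $6$.

\begin{prop}\label{prop:inst}
Problem \eqref{eq:inst} has the following properties.
\begin{enumerate}[label=(\alph*)]
 \item It is $1$-regular and satisfies SP-GMFCQ at every feasible point. Its only stationary points are $x^*$ and $x^0$, and $x^0$ is the unique minimizer of $f$ on $X$.
 \item For $\alpha\ge4$, the pair $(x^*,e_1)$ is the unique global minimum of \eqref{Pen}. For $\alpha\ge6$, the pair $(x^0,0)$ is a strict local minimum, and the neighborhoods $\{y_1>\frac16\}$ and $\{x_1>\frac16\}$ of these two pairs contain no spurious stationary point.
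 \item For $0\le k<N$, the pair $(x^k,y^k)$ is a spurious strict local minimum of $\Pen(\alpha_k)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Since $z+2b\ge0$ on $Y$, setting $x_1$ to zero preserves feasibility. Hence we can take $L=\mu=1$. The set $X$ contains points with $x_1>0$ and points with $x_1<0$, so $\pm e_1\notin N_X(x)$ whenever $x_1=0$. This is SP-GMFCQ. By Lemma~\ref{lem:sharp} with $\theta=1$, the unique minimizer of $f$ on $X$ is $x^0$. On $X\cap\{x_1=0\}$, it is $x^*$, because $z=0$ forces $u=0$ by Lemma~\ref{lem:Y}.

(b) Up to a constant, $\min_{y\ge0}P_\alpha(x,y)$ equals $z-t+\psi(\alpha|t|)$, where
\[
 \psi(r):=\tfrac12-\tfrac12(1-r)_+^2\ge\tfrac12\min\{r,1\}.
\]
As $t\le\frac15$ and $\alpha\ge4$, the value $z-t+\psi(\alpha|t|)$ is positive unless $t=z=0$. This proves the first claim. The second follows from Lemma~\ref{lem:strict}, since $(e-\alpha x^0)_+=0$. The last follows from Lemma~\ref{lem:small}, where necessarily $i=1$.

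(c) Since $\alpha_kt_k=1-t_k$, the function $P_{\alpha_k}(\cdot,y^k)$ equals $z-t+(1-t_k)|t|$ up to a constant. This is at least $z-t_kt$, with equality for $t\ge0$. By Lemma~\ref{lem:sharp}, its unique minimizer is $x^k$, and Lemma~\ref{lem:strict} applies. Finally, $x^k_1y^k_1=t_k^2>0$.
\end{proof}

\subsection{The Iterates of the Spectral Gradient Method}

We now show that the algorithm visits all $N$ of these local minima.

\begin{thm}\label{thm:main}
Apply Algorithm~\ref{alg} to \eqref{eq:inst} with $\alpha_0=4$ and starting point $(x^0,0)$. For every permitted choice of $\beta$, $\sigma_{\min}$, $\sigma_{\max}$ and $M$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
 \item For $0\le k<N$, call $k$ ends after at most two steps at the spurious strict local minimum $(x^k,y^k)$. In particular, there are at least $2^{n-2}$ penalty updates.
 \item If the starting point of such a call is replaced by a sufficiently close feasible point, the call still ends at $(x^k,y^k)$, after at most four steps.
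 \item The first $N$ calls also end at spurious strict local minima after any sufficiently small perturbation of $\alpha_0$, of the coefficients of $f$ and of the $2n-1$ inequalities, provided that the starting point is feasible and sufficiently close to $(x^0,0)$.
\end{enumerate}
\end{thm}

\begin{proof}
We first record a fact about steps that change only $y$. Suppose that $\sigma=1$, $\hat x=\hat s=x$ and $d\ne0$. Then $\hat y=(e-\alpha x)_+$. The projection inequality gives $\nabla F(w)^Td\le-\norm d^2$, so that
\begin{equation}\label{eq:ystep}
 F(w+d)=F(w)+\nabla F(w)^Td+\tfrac12\norm d^2\le F(w)+\tfrac12\nabla F(w)^Td .
\end{equation}
Since $\beta<\frac12$, the unit step satisfies \eqref{eq:armijo} strictly.

(a) At $(x^k,y^k)$ and for $\alpha=\alpha_k$, formula \eqref{eq:gradG} gives $\nabla G(x^k)=(-t_k,1,0,\dots,0)$. Lemma~\ref{lem:sharp} and \eqref{eq:proj} then show that $d=0$ for every $\sigma$. It therefore suffices to prove that call $k$ reaches this point.

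Call $0$ starts with $\sigma=1$ and $\nabla G(x^0)=\nabla f$. Hence $\hat x=\hat s=x^0$, and by \eqref{eq:ystep} the first step leads to $(x^0,y^0)$.

Now let $1\le k<N$, and write $\alpha:=\alpha_k$ and $T:=t_{k-1}\le\frac15$. By induction, call $k$ starts at $(x^{k-1},Te_1)$. Note that $\alpha T=2(1-T)$.

\emph{First direction.} We claim that $\hat x=x^*$. Here $\sigma=1$. By \eqref{eq:G}, the derivative of $G$ at $x^*$ in the direction of the point of $X$ with coordinates $(t,z,u)$ is
\[
 (2-3T)|t|-(1+T)t+(1-z_{k-1})z-\eta^2(u^{k-1})^Tu .
\]
The terms in $t$ add up to at least $(1-4T)|t|\ge0$. Lemma~\ref{lem:Y} implies $\norm u_1\le\alpha_{N-1}z/4=z/(32\eta)$ on $Y$, so the last term is at least $-z/32$. As $z_{k-1}\le\frac1{45}$, the derivative is nonnegative, which proves the claim. From \eqref{eq:proj}, we also get $\hat s_1=0$ and $\hat y=0$.

\emph{First line search.} Put $r:=(1-\tau)T$. At $w+\tau d$, we have $x_1=s_1=y_1=r$ and $x_2=1+(1-\tau)z_{k-1}=1+t_kr$, while $y_i=0$ for $i\ge2$. Using $2-t_k=(2\alpha+1)t_k$, we find
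\[
 F(w+\tau d)=C-(2-t_k)r+(\alpha+\tfrac12)r^2=C'+(\alpha+\tfrac12)(r-t_k)^2
\]
with constants $C,C'$. This parabola in $\tau$ is minimal at
\[
 \tau^*=1-\frac{t_k}T=\frac{\alpha}{2(1+\alpha)}\in\Big[\frac49,\frac12\Big).
\]
Since $\tau^*<\frac12$, we have $F(w+d)>F(w)=F^{\rm ref}$, and the unit step is rejected. Interpolation returns $\tau^*$. This step is accepted because $F(w+\tau^*d)=F(w)+\frac12\tau^*\nabla F(w)^Td$. The new iterate is $(\tilde x,y^k)$, where
\[
 \tilde x:=(t_k,\,1+t_k^2,\,e+\eta\tilde u),\qquad\tilde u:=\frac{t_k}Tu^{k-1} .
\]

\emph{Second direction.} We claim that now $\hat x=x^k$, whatever the value of $\sigma$. By \eqref{eq:sigma}, $\sigma t_k\le1$. By Lemma~\ref{lem:Y}, all entries of $\tilde u$ and $u^k$ lie in $[0,t_k/8]$. Hence \eqref{eq:gradG} gives $\nabla G(x^k)=(-t_k,\,1-\omega,\,h)$ with
\[
 0<\omega=\sigma t_k(t_k-t_{k+1})\le\frac{t_k}2\le\frac1{18},\qquad
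 \norm h_\infty\le2\sigma\eta\frac{t_k}8\le\frac\eta4 .
\]
Apply Lemma~\ref{lem:sharp} with $\theta=t_k/(1-\omega)$, and use $\eta\le t_k/6$. For $\xi\in X$ with coordinates $v$, we obtain
\begin{equation}\label{eq:capture}
 \nabla G(x^k)^T(\xi-x^k)\ge\Big(\frac{17}{18}\cdot\frac{t_k^2}{40}-\frac{\eta^2}4\Big)\norm{v-v^k}_1\ge\frac{t_k^2}{60}\norm{\xi-x^k}_1 .
\end{equation}
This proves the claim. Moreover, \eqref{eq:proj} gives $\hat y=y^k$ and $\hat s=\max\{x^k,\tilde x\}$, so $d$ does not depend on $\sigma$.

\emph{Second line search.} Neither $y$ nor $s_1$ changes along $d$. Thus $F$ is affine along $d$, with slope $z_k-t_k^2<0$. The unit step satisfies \eqref{eq:armijo} strictly and leads to $(x^k,y^k)$.

(b) Let $k\ge1$. The first direction depends continuously on the starting point. In the first line search, both tests were decided by strict inequalities, and $\tau^*$ lies in the interior of $[0.1,0.5]$. Hence the first step ends near $(\tilde x,y^k)$.

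In the second step, $\nabla G(x^k)$ changes only slightly, uniformly for $\sigma$ in the interval \eqref{eq:sigma}. By \eqref{eq:capture}, we still have $\hat x=x^k$. By \eqref{eq:proj}, the direction is then close to the unperturbed one, so the unit step is again accepted. We arrive at a point $(x^k,y)$ with $y$ as close to $y^k$ as we wish. For $k=0$, the same holds after one step, by Lemma~\ref{lem:sharp} with $\theta=1$ and by \eqref{eq:ystep}.

At such a point, $\nabla G(x^k)=\nabla f+\alpha y$ is close to $(-t_k,1,0,\dots,0)$. Hence $\hat x=\hat s=x^k$ for every $\sigma$. If $d=0$, then $y=y^k$. Otherwise, the next step changes only $y$, and $y$ stays close to $y^k$ since $\sigma\ge\sigma_{\min}$. After a step in $y$ alone, the spectral quotient equals one. Unless $y^k$ has already been reached, the following step therefore leads to $(x^k,y^k)$ by \eqref{eq:ystep}.

(c) By Lemmas~\ref{lem:Y} and~\ref{lem:sharp}, each $x^k$ is a nondegenerate vertex. In particular, the inequalities have a strictly feasible point. Thus the polytope $X$, and with it the minimizer of $G$, depends continuously on the data. The vertex $x^k$ and the $n$ generators of its normal cone also move continuously.

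Whenever we concluded that $\hat x=x^k$, the vector $-\nabla G(x^k)$ ranged over a compact subset of the interior of this cone. Hence the proofs of (b) and of Proposition~\ref{prop:inst}(c) apply to the perturbed problem, with the perturbed vertex $x^k$ and with $y^k=(e-\alpha_kx^k)_+$. Only finitely many $k$ are involved, so the claim follows.
\end{proof}

Consider $1$-regular linear problems with $2n-1$ inequalities, and runs with $\alpha_0\geq1$ in which every call ends at a local minimum. By Theorems~\ref{thm:upper} and~\ref{thm:main}, the largest possible number of consecutive spurious results lies between $2^{n-2}$ and $n\,8^n$.

The count refers to exact complementarity. With a stopping rule $|x|^Ty\le\varepsilon$, Lemma~\ref{lem:small} shows that $\alpha\ge\max\{2,(n\kappa/\varepsilon)^{1/2}\}$ always suffices. The exponent $\frac12$ cannot be improved. Indeed, $|x^k|^Ty^k=(1+\alpha_k)^{-2}$, so for $t_{N-1}^2\le\varepsilon<\frac1{25}$ the method stops with $\alpha\ge\varepsilon^{-1/2}-1$. It then returns a point $x^k$ with $k\ge1$, which has no zero entry and is not stationary for \eqref{SPO}.

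The numbers $R_q$ and $\eta$ have about $N$ bits. Long coefficients are unavoidable in a linear description. For rational data, the nonzero vertex entries in the proof of Theorem~\ref{thm:upper} have polynomial encoding length, so the number of updates in part (b) of that theorem is polynomial in the input length.

Nonlinear constraints remove this restriction. Treat $R_1,\dots,R_q$ as additional variables with $R_1=32$ and $8R_{j+1}=R_j^2$. Substitute $u_j=2R_q(x_{j+2}-1)$, and multiply the upper bounds in \eqref{eq:Y1} by $R_j$. This describes $X\times\{R\}$ by $O(n)$ constraints of degree at most three and of polynomial total length. The new variables are constant and larger than one. Their $y$-components thus remain zero, and the run in Theorem~\ref{thm:main}(a) is unchanged.

\section{Modifications of the Penalty Method}\label{sec:mod}

\subsection{Other Update Rules}

Problem \eqref{eq:inst} is adapted to one sequence of parameters, and by Theorem~\ref{thm:upper}(c) a random $\alpha_0$ reduces the expected number of updates to $O(n)$ if the calls return local minima. The final parameter may still be exponentially large. Our second example shows that no choice of $\alpha$ in an exponentially long range removes all spurious local minima.

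Let $n\ge8$ and $q=n-2$. Write $x=(t,\zeta,u)$, put $\phi(u):=\sum_{j=1}^q2^{-j-1}u_j$, and consider
\begin{equation}\label{eq:inst2}
\begin{aligned}
 f(x)&:=\zeta-t-\tfrac12e^Tu,\\
 X&:=\{x\in[-1,1]\times[1,3]\times[-1,1]^q:\ \zeta\ge1+\phi(u)-t\}.
\end{aligned}
\end{equation}
This problem has $2n+1$ inequalities, and its coefficients have $O(n)$ bits.

\begin{thm}\label{thm:all}
Assume \eqref{Q}. Problem \eqref{eq:inst2} is $2$-regular and satisfies SP-GMFCQ everywhere, and all nonzero entries of its stationary points are at least one. For every $\alpha\in[8,2^{(n-1)/2})$, problem \eqref{Pen} has a spurious strict local minimum $(x^\alpha,y^\alpha)$. If $\alpha'\ge2\alpha$ also lies in this interval, then
\[
 P_{\alpha'}(x^{\alpha'},y^{\alpha'})<P_{\alpha'}(x^\alpha,y^\alpha).
\]
\end{thm}

\begin{proof}
After setting some entries of $(t,u)$ to zero, we can restore feasibility by raising $\zeta$ by at most the sum of their absolute values. Hence we can take $L=1$ and $\mu=2$. SP-GMFCQ holds because $X$ contains $[-1,1]\times\{3\}\times[-1,1]^q$. Minimizing $f$ over $\zeta$ gives $1+(\phi(u)-t)_+-t-\frac12e^Tu$, which is strictly decreasing in each variable. Thus $t,u_j\in\{0,1\}$ at every stationary point.

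On $\{0,1\}^q$, the function $\phi$ takes all multiples of $2^{1-n}$ in $[0,\frac12)$ as values. Since $\alpha^{-2}>2^{1-n}$, there is $\bar u\in\{0,1\}^q$ with
\[
 \bar t:=\phi(\bar u)\in\Big(\frac1\alpha-\frac2{\alpha^2},\ \frac1\alpha-\frac1{\alpha^2}\Big).
\]
Put $x^\alpha:=(\bar t,1,\bar u)$ and $y^\alpha:=(e-\alpha x^\alpha)_+=(\nu,0,e-\bar u)$, where $\nu:=1-\alpha\bar t$. Then $\lambda:=\alpha\nu-1\in(0,1)$. For $x\in X$, the estimate $|t|\ge t$ gives
\begin{align*}
 f(x)+\alpha|x|^Ty^\alpha\ge{}&1+\lambda\big(\zeta-1-\phi(u)+t\big)+(1-\lambda)(\zeta-1)\\
 &+\sum_{j=1}^q\Big[\alpha(1-\bar u_j)|u_j|-\big(\tfrac12-\lambda2^{-j-1}\big)u_j\Big],
\end{align*}
with equality at $x^\alpha$. The two terms after the constant are nonnegative, and the $j$-th summand has the unique minimizer $\bar u_j$ on $[-1,1]$. Hence $x^\alpha$ is the unique minimizer of the left-hand side, and Lemma~\ref{lem:strict} applies. The point is spurious since $\bar t\nu>0$.

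Finally, direct substitution gives
\[
 P_{\alpha'}(x^\alpha,y^\alpha)=2-\bar t-\tfrac12\nu^2+(\alpha'-\alpha)\bar t\nu .
\]
Here $\bar t>3/(4\alpha)$, $\alpha\nu>1$ and $\nu^2/2<1/(4\alpha)$. The same formula for the point belonging to $\alpha'$ gives $P_{\alpha'}(x^{\alpha'},y^{\alpha'})<2-3/(4\alpha')$. With $r:=\alpha'/\alpha\ge2$, the difference of the two values therefore exceeds
\[
 \Big(r-2+\frac1r\Big)\frac3{4\alpha}-\frac1{4\alpha}>0 .\qedhere
\]
\end{proof}

Suppose that we only know of an inner solver that it returns a strict local minimum improving on the previous result. Then $(n-9)/2$ doublings may be needed for every $\alpha_0\in[8,16]$, so the order in Theorem~\ref{thm:upper}(c) is optimal for $m=O(n)$ and bounded $\kappa$. We do not claim that Algorithm~\ref{alg} finds these particular points.

\subsection{Other Auxiliary Functions}\label{sec:p}

The exactness theorems of \cite{KW} hold for all admissible functions $p$ alike. With respect to spurious strict local minima, these functions fall into two classes.

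\begin{thm}\label{thm:p}
Let $p$ be admissible.
\begin{enumerate}[label=(\alph*)]
 \item If $p$ is affine on $[0,\delta]$ for some $\delta>0$, then no $\kappa$-regular problem has a spurious strict local minimum of \eqref{Pen} with $\alpha>\max\{2|p'(0)|,\kappa/\delta\}$.
 \item Otherwise, there are arbitrarily large $\alpha$ for which some $2$-regular problem in $\RR^2$, with linear objective and five linear inequalities, has a spurious strict local minimum of \eqref{Pen}.
\end{enumerate}
\end{thm}

\begin{proof}
(a) At a spurious local minimum, Lemma~\ref{lem:small} gives an index with $0<y_i<\delta$. As a function of $y_i$, the objective $P_\alpha$ is affine on $[0,\delta]$ and has an interior minimum. It is therefore constant on this interval, and the local minimum is not strict.

(b) The function $p'$ is continuous, nondecreasing and nonconstant on each interval $[0,\delta]$. Only countably many of its values are attained more than once. Hence there are arbitrarily small $\nu>0$ such that $p'(\nu)<0$ and this value is attained only at $\nu$. Put $\alpha:=3/(2\nu)$ and $\bar t:=-p'(\nu)/\alpha$. For small $\nu$, we have $\alpha>|p'(0)|$ and $\bar t\in(0,1)$.

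Take \eqref{eq:inst2} without the variables $u$ and with the constant $\bar t$ in place of $\phi(u)$. As before, this problem is $2$-regular. For $\bar x:=(\bar t,1)$, the unique minimizer of $P_\alpha(\bar x,\cdot)$ on $\RR^2_{\ge0}$ is $\bar y:=(\nu,0)$. The estimate in the proof of Theorem~\ref{thm:all}, with $\lambda=\frac12$, shows that $\bar x$ is the unique minimizer of $P_\alpha(\cdot,\bar y)$. Lemma~\ref{lem:strict} completes the proof.
\end{proof}

Case (a) includes the Huber-type function of \cite[Example 2.8(c)]{KW} whenever the smoothing stays away from zero. The mechanism is the one known for the capped $\ell_1$-penalty, cf.\ \cite{BC}. Non-strict spurious minima are not excluded, but the proof shows that one offending component $y_i$ can then be set to zero without changing $P_\alpha$.

\subsection{Proximal Gradient Steps}

The second inner solver in \cite{KW} is a proximal gradient method. With constraints, one step of length $\gamma>0$ from $(x,y)$ requires a solution of
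\begin{equation}\label{eq:prox}
 \min_{\xi\in X,\ \nu\ge0}\ \alpha|\xi|^T\nu+\frac1{2\gamma}\norm{(\xi,\nu)-(u,v)}^2 ,
\end{equation}
where $(u,v)=(x-\gamma\nabla f(x),\,y-\gamma(y-e))$. We call $(x,y)$ a \emph{fixed point} if it solves this problem globally. For $X=\RR^n$, a closed formula is given in \cite[Lemma 4.3]{KW}. The last result shows that long steps escape from spurious points, but are hard to compute already for the budget constraint of the portfolio problem in \cite{KW}.

\begin{prop}\label{prop:prox}
Assume \eqref{Q}.
\begin{enumerate}[label=(\alph*)]
 \item If $\gamma\alpha\le1$, then \eqref{eq:prox} is convex, and every stationary point of \eqref{Pen} is a fixed point.
 \item If \eqref{SPO} is $\kappa$-regular, $\gamma\le1$ and $\gamma\alpha\ge6\kappa n$, then no fixed point is spurious.
 \item For any fixed rational $\gamma,\alpha>0$ with $\gamma\alpha>1$, solving \eqref{eq:prox} for $X=\{x:e^Tx=1\}$ and rational input $(u,v)$ is NP-hard.
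\end{enumerate}
\end{prop}

\begin{proof}
(a) Up to affine terms, the objective equals
\[
 \tfrac\alpha2\big\||\xi|+\nu\big\|^2+\tfrac12(\gamma^{-1}-\alpha)\norm{(\xi,\nu)}^2,
\]
which is convex for $\nu\ge0$. At $(x,y)$, the objective has the same directional derivatives as $P_\alpha$. At a stationary point, these are nonnegative in all feasible directions.

(b) By the same identity of derivatives, a fixed point is stationary. Suppose that it is spurious, and take $i$ and $\xi$ from the proof of Lemma~\ref{lem:small}. Then $y_i\le\frac16$ and $\norm{\xi-x}_1\le\mu n/\alpha$. For $\nu:=y+\gamma(1-y_i)e_i$, we have $|\xi|^T\nu=0$. Passing from $(x,y)$ to $(\xi,\nu)$ thus changes the objective of \eqref{eq:prox} by at most
\[
 \frac{\kappa n}\alpha+\frac{\kappa^2n^2}{2\gamma\alpha^2}-\frac\gamma2(1-y_i)^2\le\gamma\Big(\frac16+\frac1{72}-\frac{25}{72}\Big)<0 ,
\]
a contradiction.

(c) Let positive integers $a_1,\dots,a_n,b$ be an instance of the NP-complete subset sum problem \cite{GJ}, and put $u=v=a/b$. Multiplied by $\gamma$, the $i$-th term of the objective is
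\[
 \tfrac12u_i^2+\tfrac12(|\xi_i|+\nu_i-u_i)^2+(\gamma\alpha-1)|\xi_i|\nu_i+u_i(|\xi_i|-\xi_i).
\]
This is at least $\frac12u_i^2$, with equality exactly for $(\xi_i,\nu_i)\in\{(u_i,0),(0,u_i)\}$. Hence the optimal value is $\norm u^2/(2\gamma)$ if and only if a subset of the $a_i$ sums to $b$.
\end{proof}

\section{Final Remarks}\label{sec:final}

For the quadratic auxiliary function, small thresholds in the exactness theorems of \cite{KW} do not limit the work of the penalty method. On a linear problem with error bound constant one, the spectral gradient scheme can pass through exponentially many strict local minima before it reaches exact complementarity. These points have $x_1$ and $y_1$ both small, so they lie outside the neighborhoods covered by \cite[Theorem 3.7]{KW}.

Our results suggest two safeguards. For regular linear problems whose subproblems are solved to local optimality, a random initial parameter gives an expected number of $O(m+n+\log\kappa)$ updates. For all regular problems, an auxiliary function that is affine near zero removes the spurious strict local minima above a threshold of order $\kappa$. We have not determined whether Theorem~\ref{thm:main} has an analogue for every growth factor, or for the proximal gradient method with $\gamma\alpha\le1$.

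\end{document}
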